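# Stochastic Gradient Descent with a Noisy Constraint: What Each Projection Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods that project only once still evaluate the constraint function exactly in every iteration. If the constraint is sampled instead, the best rate for strongly convex problems falls from $1/T$ to $1/\sqrt T$. We determine how much of this loss each exact projection recovers. With $T$ stochastic calls and $n$ projections, the minimax rate is $T^{-1+2^{-(n+1)}}$ for every fixed $n$. Moreover, $(1+o(1))\log_2\ln T$ projections are necessary and sufficient for the rate $O(1/T)$. The upper bound is dimension-free, needs no smoothness and takes linear time per iteration. The lower bound holds already in the plane. We also find the minimax exponent as a function of the sensitivity of the solution to the constraint threshold. It follows that, for almost every threshold, a single projection gives the rate $O(1/T)$.

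## 1 Introduction

Projection onto a domain $\mathcal K=\{x:g(x)\le 0\}$ can dominate the cost of stochastic gradient descent (SGD). Mahdavi, Yang, Jin, Zhu and Yi [15] showed that one projection is enough when $g$ is well conditioned at the boundary. Their rates are $O(1/\sqrt T)$ for convex objectives and $O(\ln T/T)$ for strongly convex ones. In exchange, their methods compute $g$ and its gradient exactly $T$ times.

In many learning problems the constraint is an average over data, just as the objective is. Examples are Neyman–Pearson classification and bounds on the loss of a subpopulation. An exact evaluation then costs a pass over the data, so the iterations are cheap only if the constraint is sampled too. For general convex objectives this does not affect the rate [16]. For strongly convex objectives, the known rate is $O(1/T)$ with exact constraint values in every iteration and $O(1/\sqrt T)$ without them [3].

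We ask how many times the constraint must be accessed exactly. The answer is the following hierarchy.

| Exact projections | $0$ | $1$ | $2$ | $n$ | $\approx\log_2\ln T$ |
|---|---|---|---|---|---|
| Minimax error | $T^{-1/2}$ | $T^{-3/4}$ | $T^{-7/8}$ | $T^{-1+2^{-(n+1)}}$ | $T^{-1}$ |

The idea behind the upper bound is to use a projection as a measurement. It supplies a point where $g$ is known to be zero. Within distance $R$ of that point, integrating stochastic gradients estimates $g$ to accuracy $R/\sqrt T$. This locates the solution more precisely, so the next projection is a better measurement. The lower bound shows that no other use of the projections improves the exponent.

Our contributions are as follows.

- We give an SGD method that attains these rates and returns a feasible point with high probability. If exact evaluations replace projections, it handles any number of constraints at a logarithmic cost.
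- We prove matching lower bounds for all adaptive randomized algorithms.
- We show that if the solution is $\alpha$-Hölder in the constraint threshold, the minimax exponent is $\min\{1,(1+\alpha+\dots+\alpha^n)/2\}$. The value $\alpha=1/2$ is always valid. The value $\alpha=1$ is valid at almost every threshold, and there one projection suffices.

## 2 Related Works

The strongly convex rate of [15] was improved to $O(1/T)$ with logarithmically many projections in [4], and with one in [23]. A nonconvex version appears in [6]. All three use the exact constraint function throughout. The method of [5] samples among many constraints, but evaluates the sampled ones exactly. Without a constraint function, $O(\ln T)$ projections suffice for smooth strongly convex objectives [25], and $O(1/\epsilon)$ suffice for Lipschitz ones [22].

Expectation constraints are studied in [3, 12, 16]. The fast rates in [3, 12] need exact or highly accurate constraint values in every iteration. In the recent gradient-free bounds of [1], the number of constraint samples remains of order $\epsilon^{-2}$ under strong convexity. Mixing rare exact calls with frequent stochastic ones is familiar for smooth objectives [11, 17] and finite-sum constraints [13]. To our knowledge, neither an $O(\ln\ln T)$ bound on exact constraint accesses nor a lower bound for each number of them was known.

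Several ingredients are borrowed. We use stochastic saddle-point approximation [18], optimistic exponential weights [19] and shrinking epochs [10]. We estimate a function difference by a gradient at a random point of a segment, as in [24]. Exponents involving $2^{-n}$ also arise in batched bandits [9] and in restart schedules [8]. Unlike the lower bounds for batched problems, ours allows fully adaptive sampling. Our result on typical thresholds follows the tradition of generic regularity in optimization [21].

## 3 Preliminaries

Let $f,g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ be convex, let $g=(g_1,\dots,g_m)$, and let $\mathcal B$ be the Euclidean unit ball. We consider

$$\min_{x\in\mathcal K}f(x),\qquad \mathcal K=\{x\in\mathbb R^d:g(x)\le0\}\subseteq\mathcal B,\tag{1}$$

where $f$ is $\beta$-strongly convex on $\mathcal B$. Vector inequalities are componentwise, and $[y]_+=\max\{0,y_1,\dots,y_m\}$. For a threshold $s\in\mathbb R^m$, put

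$$\mathcal K_s=\{x\in\mathcal B:g(x)\le s\},\qquad x^*(s)=\arg\min_{\mathcal K_s}f,\qquad v(s)=f(x^*(s)).$$

Write $x^*=x^*(0)$ and $f^*=v(0)$. We make three assumptions.

**A1.** A *stochastic call* at $x\in\mathcal B$ uses fresh randomness. It returns unbiased estimates $\widetilde\nabla f(x)$ and $\widetilde\nabla g_i(x)$ of subgradients, and unbiased estimates $\tilde g_i(x)$ of the values. Each has norm at most $G$.

**A2.** If $\|s\|_\infty\le s_0$, then $\mathcal K_s\neq\emptyset$ and $\operatorname{dist}(x,\mathcal K_s)\le[g(x)-s]_+/\rho$ for all $x\in\mathcal B$.

**A3.** If $\|s\|_\infty\le s_0$, then $\|x^*(s)-x^*\|\le H\|s\|_\infty^\alpha$, where $\alpha\in[1/2,1]$.

By A1, $f$ and each $g_i$ are $G$-Lipschitz on $\mathcal B$. An *exact call* at a chosen point $y$ is either a projection, which returns $\Pi_{\mathcal K}(y)$, or an evaluation, which returns $g(y)$.

**Remark 1.** If some $x^\circ\in\mathcal B$ has $g_i(x^\circ)\le-2s_0$ for all $i$, moving toward $x^\circ$ proves A2 with $\rho=s_0/2$. Thus Slater's condition implies A2. Theorem 3 shows that A1 and A2 imply A3 with $\alpha=1/2$, so A3 is a restriction only for larger $\alpha$.

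Throughout, we use

$$\Lambda=2G/\rho,\qquad \Gamma=G(1+\Lambda),\qquad P_s(x)=f(x)+\Lambda[g(x)-s]_+,$$

$$E_n=\alpha+\alpha^2+\dots+\alpha^n\quad(E_0=0),\qquad p_n(\alpha)=\tfrac12\big(1+\min\{1,E_n\}\big).$$

In particular, $p_n(1/2)=1-2^{-(n+1)}$ and $p_1(1)=1$.

## 4 Algorithms and Main Results

### 4.1 SGD with $n$ Exact Calls

For $z,x\in\mathcal B$, draw $U$ uniformly from $[0,1]$ and define, with one stochastic call,

$$\widetilde\Delta(z,x)_i=\big\langle\widetilde\nabla g_i(z+U(x-z)),\,x-z\big\rangle .$$

Integration along the segment gives

$$\mathrm E\,\widetilde\Delta(z,x)=g(x)-g(z),\qquad\|\widetilde\Delta(z,x)\|_\infty\le G\|x-z\|.\tag{2}$$

Algorithm 1 runs primal-dual SGD near $z$, treating a given vector $b$ as the value $g(z)$. For $m=1$ its multiplier has the logistic form used in [15], applied here to a running sum of estimates. The set $D$ is an intersection of two balls, so $\Pi_D$ costs $O(d)$ operations and does not involve $\mathcal K$.

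---
**Algorithm 1** Epoch$(z,r,b,\tau,\ell)$

1. Set $M=\lceil\ell/\tau^2\rceil$, $D=\{x\in\mathcal B:\|x-z\|\le r\}$, $x_1=z$ and $W_0=0$.
2. Set $\eta=r/(\Gamma\sqrt M)$, $\gamma=\sqrt{\ell/M}/(Gr)$ and $\Phi(W)=\frac\Lambda\gamma\ln\big(1+\sum_ie^{\gamma W_i}\big)$.
3. For $t=1,\dots,M$:
   - $\lambda_t=\nabla\Phi(W_{t-1}+b)$;
   - $x_{t+1}=\Pi_D(x_t-\eta h_t)$, where $h_t=\widetilde\nabla f(x_t)+\sum_i\lambda_{t,i}\widetilde\nabla g_i(x_t)$;
   - $W_t=W_{t-1}+b+\widetilde\Delta(z,x_t)$.
4. Return $\frac1M\sum_{t=1}^Mx_t$.
---

An *anchor* is a point $c$ at which $g(c)$ is known exactly. Given an anchor within distance $R$ of $x^*$, Algorithm 2 finds a closer point using only stochastic calls. Let

$$C_1=\max\{2,\ 16G/s_0,\ 2H(4G)^\alpha,\ 216\,\Gamma/\beta\}.$$

---
**Algorithm 2** Localize$(c,R,\tau,\ell)$

1. Set $z=c$ and $\psi(a)=C_1\big(a+(Ra)^\alpha\big)$.
2. For the integers $i\ge0$ with $\psi(2^i\tau)<R$, in decreasing order, set $a=2^i\tau$ and:
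   - let $b$ be the mean of $\lceil(\ell+i)/a^2\rceil$ copies of $g(c)+\widetilde\Delta(c,z)$, or of $\tilde g(z)$ if no anchor exists yet;
   - replace $z$ by Epoch$(z,3\psi(a),b,a,\ell+i)$.
3. Return $z$ and $r=\psi(\tau)$.
---

The main algorithm alternates localization with exact calls. Let $\bar r=\min\{1,s_0/(4G),\rho/(6G)\}$ and $C_2=\max\{2/\bar r,\,1+8G/\rho\}$.

---
**Algorithm 3** SGD with $n$ exact calls

1. Set $\ell=\ln(20(m+1)/\delta)$, $\tau=\sqrt{40\ell/T}$, $c_0=0$ and $R_0=1$. If $\alpha=1$, replace $n$ by $\min\{n,1\}$.
2. For $j=1,\dots,n$, with $\tau_j=2^{n-j}\tau$ and $\ell_j=\ell+n-j$:
   - compute $(z,r)=$ Localize$(c_{j-1},R_{j-1},\tau_j,\ell_j)$ and set $R_j=\min\{2,C_2r\}$;
   - obtain an anchor $c_j$, either by evaluating $g$ at $c_j=z$ or by the projection step below.
3. Set $b=g(c_n)$. If $n=0$, use instead the mean of $\lceil\ell/\tau^2\rceil$ copies of $\tilde g(0)$.
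4. Return $\hat x=$ Epoch$(c_n,2R_n,b+\zeta\mathbf 1,\tau,\ell)$, where $\zeta=(8G+36\Gamma/\Lambda)R_n\tau$.

**Projection step** ($m=1$). If $r\ge\bar r$, let $y$ be any point outside $\mathcal B$. Otherwise average $\lceil\ell_j/\tau_j^2\rceil$ copies of $\widetilde\nabla g(z)$. Let $\hat e$ be the unit vector in that direction (arbitrary if the average is zero), and set $y=z+(8Gr/\rho)\hat e$.

- If $\Pi_{\mathcal K}(y)\ne y$, take $c_j=\Pi_{\mathcal K}(y)$, with $g(c_j)=0$.
- Otherwise delete the constraint. Run Localize$(0,1,\tau,\ell)$ with $\psi(a)=C_1a$ to get $z'$. Stop and return Epoch$(z',C_1\tau,\emptyset,\tau,\ell)$.
---

**Theorem 1.** *Under A1–A3 there is a constant $C$, depending only on $G,\beta,\rho,s_0,H$ and $\alpha$, with the following property. Let $n\ge0$, $\delta\in(0,1)$, $\ell=\ln(20(m+1)/\delta)$ and $T\ge C\ell$. Algorithm 3 makes at most $T$ stochastic calls and $n$ exact calls, and with probability at least $1-\delta$,*

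$$\hat x\in\mathcal K\qquad\text{and}\qquad f(\hat x)-f^*\le C\,(\ell/T)^{p_n(\alpha)}.$$

*The exact calls can all be evaluations. When $m=1$, they can instead all be projections.*

**Remark 2.** Since $C$ does not depend on $n$, taking $\alpha=1/2$ and $n=\lceil\log_2\log_2T\rceil$ gives error $O(\ell/T)$. For constraints that are averages over a data set, accuracy $\epsilon$ therefore costs $O(\ell/\epsilon)$ sampled terms and $O(\ln\ln(1/\epsilon))$ full passes.

### 4.2 Optimality for Every $n$

**Theorem 2.** *Fix $\alpha\in[1/2,1]$ and $n\ge0$. There are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. For every randomized algorithm making at most $T$ stochastic calls and $n$ exact calls, there is an instance with $d=2$ and $m=1$ on which, with probability at least $3/4$,*

$$f(\hat x)-f^*+2[g(\hat x)]_+\ge c\,T^{-p_n(\alpha)}.$$

*The instance satisfies A1–A3 with constants depending only on $\alpha$. The bound holds even if every exact call at $y$ returns all of $\Pi_{\mathcal K}(y)$, $g(y)$ and $\nabla g(y)$. For $\alpha=1/2$, one can take $c=Q^{-3}$ and $T_0=Q^{2^{n+2}}$, where $\ln Q=O((n+1)\ln(n+2))$.*

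**Corollary 1.** *Under A1 and A2 with $m=1$, the number of projections needed for error $O(1/T)$ with probability $1/2$ is $\log_2\ln T-O(\ln\ln\ln T)$ in the worst case.*

*Proof.* Remark 2 gives the upper bound. If $n\le\log_2\ln T-2\log_2\ln\ln T$, then $2^{-(n+1)}\ln T\ge(\ln\ln T)^2/2$, while $\ln Q=o((\ln\ln T)^2)$. So $T\ge T_0$ for large $T$. The lower bound, multiplied by $T$, is $Q^{-3}T^{2^{-(n+1)}}$, which tends to infinity. $\square$

### 4.3 One Projection for Almost Every Threshold

For $s\in[-s_0/2,0]^m$, let *problem $s$* be (1) with $g$ replaced by $g-s$. It satisfies A1 and A2 with $G+s_0$ and $s_0/2$ in place of $G$ and $s_0$.

**Theorem 3.** *Assume A1 and A2.*

1. *A3 holds with $\alpha=1/2$ and $H=\sqrt{3\Lambda/\beta}$.*
2. *For almost every $s$, problem $s$ satisfies A3 with $\alpha=1$ and some finite $H$.*
3. *Let $m=1$ and $\upsilon>0$. Outside a set of thresholds of measure at most $\upsilon$, A3 holds with $\alpha=1$ and $H=\sqrt{6\Lambda/(\beta\upsilon)}$.*
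4. *Let $m=1$ and $\alpha>1/2$. The thresholds at which A3 fails for every $H$ have Hausdorff dimension at most $2\alpha-1$.*

For $\alpha=1$, the proof of Theorem 1 gives an error constant that is linear in $H$. Thus, outside a set of thresholds of measure $\upsilon$, **one** projection yields a feasible point with error $O((1+\upsilon^{-1/2})\ell/T)$. No smoothness is needed. With no projection, Theorem 2 gives $\Omega(1/\sqrt T)$ even for $\alpha=1$. Since $p_2(\alpha)=1$ at $\alpha=(\sqrt5-1)/2$, two projections suffice outside a set of dimension at most $\sqrt5-2$.

## 5 Convergence Rate Analysis

We use the Azuma–Hoeffding inequality in the following form. If $M$ adapted variables lie in $[-a,a]$, their sum exceeds the sum of their conditional means by more than $a\sqrt{2M\ell}$ with probability at most $e^{-\ell}$.

### 5.1 Proof of Theorem 1

**Lemma 1.** *For $\|s\|_\infty,\|s'\|_\infty\le s_0$ and $x\in\mathcal B$,*

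$$P_s(x)-v(s)\ge\tfrac\beta2\|x-x^*(s)\|^2,\qquad|v(s)-v(s')|\le\tfrac\Lambda2\|s-s'\|_\infty.$$

*Proof.* By A2 and Lipschitz continuity, $f(x)\ge v(s)-\frac\Lambda2[g(x)-s]_+$. Hence $x^*(s)$ minimizes the $\beta$-strongly convex function $P_s$ on $\mathcal B$, which gives the first claim. Taking $x=x^*(s')$ and using symmetry gives the second. $\square$

**Lemma 2.** *Let $\ell\ge\max\{1,\ln(m+1)\}$ and $s=g(z)-b$. Fix $x'\in\mathcal K_s$ with $\|x'-z\|\le r$. With probability at least $1-(m+2)e^{-\ell}$, the output $\bar x$ of Epoch satisfies $P_s(\bar x)\le f(x')+9\Gamma r\tau$.*

*Proof.* Put $Z=r\sqrt{M\ell}$. The multiplier $\lambda_t$ is determined before step $t$, is nonnegative, and has sum at most $\Lambda$. Hence $\|h_t\|\le\Gamma$. The usual telescoping of $\|x_t-x'\|^2$ gives

$$\sum_t\langle h_t,x_t-x'\rangle\le\frac{r^2}{2\eta}+\frac{\eta M\Gamma^2}2=\Gamma r\sqrt M .$$

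Each summand is at most $2\Gamma r$ in absolute value. Azuma's inequality, convexity and $g(x')\le s$ give

$$\sum_t\big(f(x_t)+\langle\lambda_t,g(x_t)-s\rangle\big)\le Mf(x')+(1+2\sqrt2)\Gamma Z.\tag{3}$$

Write $y_t=\widetilde\Delta(z,x_t)$. Smoothness and convexity of $\Phi$ give, respectively,

$$\Phi(W_t)\le\Phi(W_{t-1}+b)+\langle\lambda_t,y_t\rangle+\tfrac{\Lambda\gamma}2\|y_t\|_\infty^2,\qquad\Phi(W_{t-1}+b)\le\Phi(W_{t-1})+\langle\lambda_t,b\rangle.$$

Sum over $t$, using $\Phi(0)\le\Lambda\ell/\gamma$ and $\|y_t\|_\infty\le Gr$:

$$\Lambda[W_M]_+\le\Phi(W_M)\le\sum_t\langle\lambda_t,b+y_t\rangle+\tfrac32\Lambda GZ.$$

By (2), $b+y_t$ has conditional mean $g(x_t)-s$. Apply Azuma's inequality to $\langle\lambda_t,y_t\rangle$ and to each coordinate of $-y_t$. This yields

$$\Lambda\Big[\sum_t(g(x_t)-s)\Big]_+\le\sum_t\langle\lambda_t,g(x_t)-s\rangle+\big(\tfrac32+2\sqrt2\big)\Lambda GZ.\tag{4}$$

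Add (3) and (4), divide by $M$, and apply Jensen's inequality. The claim follows because $\Lambda G\le\Gamma$, $Z/M\le r\tau$ and $\frac52+4\sqrt2<9$. We used $m+2$ concentration events. $\square$

**Lemma 3.** *Let $\ell$ be as in Lemma 2. Suppose $c\in\mathcal B$ is an anchor with $\|c-x^*\|\le R\le2$, or that no anchor exists and $(c,R)=(0,1)$. Localize makes at most $11\ell/\tau^2$ stochastic calls. With probability at least $1-5(m+1)e^{-\ell}$, it returns $z$ with $\|z-x^*\|\le\psi(\tau)$.*

*Proof.* If the loop is empty, then $R\le\psi(\tau)$ and we are done. Otherwise, we show that the pass with parameter $a$ starts with

$$\|z-x^*\|\le\min\{R,2\psi(a)\}.\tag{5}$$

This holds for the first pass, where $R\le\psi(2a)\le2\psi(a)$.

Assume (5), so that $\|z-c\|\le2R$. By (2) and Hoeffding's inequality, $s=g(z)-b$ satisfies $\|s\|_\infty\le4GRa$, except with probability $2me^{-\ell-i}$. Without an anchor, the same bound follows from A1 and $R=1$.

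Since $C_1a<R\le2$, we have $a\le1$ and $\|s\|_\infty\le16G/C_1\le s_0$. By A3,

$$\|x^*(s)-x^*\|\le H(4GRa)^\alpha\le\psi(a)/2.$$

Thus $x^*(s)$ lies within $3\psi(a)$ of $z$. Lemmas 1 and 2 give

$$\|\bar x-x^*(s)\|^2\le54\,\Gamma\psi(a)a/\beta\le\psi(a)^2/4.$$

So $\|\bar x-x^*\|\le\psi(a)\le\min\{R,2\psi(a/2)\}$. This is (5) for the next pass. For the last pass it is the claim.

The failure probabilities sum to at most $\sum_i(3m+2)e^{-\ell-i}\le5(m+1)e^{-\ell}$. The number of calls is at most $\sum_i6(\ell+i)4^{-i}/\tau^2\le11\ell/\tau^2$. $\square$

With the constraint deleted there is no shift $s$, and the same proof applies with $\psi(a)=C_1a$.

**Lemma 4.** *Let $m=1$ and $\|z-x^*\|\le r$ in phase $j$. Except with probability $e^{-\ell_j}$, one of the following holds.*

- *The projection step gives $c_j$ with $g(c_j)=0$ and $\|c_j-x^*\|\le R_j$.*
- *It finds $y\in\mathcal K$, and $g(z)\le-4Gr$.*

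*Proof.* If $y\notin\mathcal K$, its projection lies on the boundary of $\mathcal K$, so $g(c_j)=0$. We always have $\|c_j-x^*\|\le2$, which suffices when $r\ge\bar r$. When $r<\bar r$, we also have $\|c_j-x^*\|\le\|y-x^*\|\le(1+8G/\rho)r$.

It remains to show that $r<\bar r$ and $g(z)>-4Gr$ imply $y\notin\mathcal K$. Let $w=\mathrm E\widetilde\nabla g(z)$, and let $z_0$ be the projection of $z$ onto $\mathcal K_{-s_0}$. By A2,

$$0<g(z)+s_0\le\langle w,z-z_0\rangle\le\|w\|\,(g(z)+s_0)/\rho,$$

so $\|w\|\ge\rho$. The mean of $M$ sampled gradients has expected error at most $G/\sqrt M$. By the bounded differences inequality, its error is at most $3G\tau_j$, except with probability $e^{-\ell_j}$. Since $\tau_j\le r/2$, this is at most $\rho/4$. Hence $\langle w,\hat e\rangle\ge\rho/2$, and $g(y)\ge g(z)+4Gr>0$. $\square$

*Proof of Theorem 1.* Phase $j$ uses at most $13\ell_j/\tau_j^2$ stochastic calls, and these sum to at most $24\ell/\tau^2$. Either way of finishing uses at most $15\ell/\tau^2$ more. The total is at most $T$. The failure probabilities are geometric in $n-j$. Including the last stage, they sum to at most $20(m+1)e^{-\ell}=\delta$. We work on the event that no failure occurs.

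*Early stop.* Suppose the projection step finds $y\in\mathcal K$. By Lemma 4, $g(x^*)\le-3Gr<0$, so $x^*$ minimizes $f$ on $\mathcal B$. Lemmas 3 and 2, without the constraint, give $\|z'-x^*\|\le C_1\tau$ and error at most $9\Gamma C_1\tau^2$. Since $C_1\tau\le r$, the output is within $3r$ of $z$ and is therefore feasible.

*The radii.* Otherwise, Lemmas 3 and 4 give $\|c_j-x^*\|\le R_j$ for every $j$, and

$$R_j\le C_1C_2\big(\tau_j+(R_{j-1}\tau_j)^\alpha\big).$$

For $\alpha=1$ this gives $R_1\le2C_1C_2\tau$. For $\alpha<1$, let $\vartheta=1/(1-\alpha)$, and choose $C_3\ge1$ with $C_1C_2(1+(2^\vartheta C_3)^\alpha)\le C_3$. We have $\tau\le1$, and

$$\vartheta\ge1,\qquad\alpha(\vartheta+1)\le\vartheta,\qquad\alpha(1+\min\{1,E_{j-1}\})\ge\min\{1,E_j\}.$$

Induction therefore gives $R_j\le C_3\,2^{\vartheta(n-j)}\tau^{\min\{1,E_j\}}$. In all cases,

$$R_n\tau=O\big(\tau^{2p_n(\alpha)}\big),\tag{6}$$

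with a constant independent of $n$.

*The last epoch.* Put $\epsilon_1=2GR_n\tau$ and $\epsilon_2=18\Gamma R_n\tau$, so that $\zeta=4\epsilon_1+2\epsilon_2/\Lambda$. The shift $s=g(c_n)-b-\zeta\mathbf 1$ has every coordinate within $\epsilon_1$ of $-\zeta$. For $T\ge C\ell$, we have $\zeta+\epsilon_1\le\min\{s_0,\rho R_n\}$.

By A2, the projection $x'$ of $x^*$ onto $\mathcal K_s$ is within $(\zeta+\epsilon_1)/\rho\le R_n$ of $x^*$. Lemma 2 gives

$$f(\hat x)\le P_s(\hat x)\le f^*+\tfrac\Lambda2(\zeta+\epsilon_1)+\epsilon_2.\tag{7}$$

Together with (6), this proves the rate. If $\hat x$ were infeasible, then

$$P_s(\hat x)\ge P_0(\hat x)+\Lambda(\zeta-\epsilon_1)\ge f^*+\Lambda(\zeta-\epsilon_1).$$

This contradicts (7), because $\frac\Lambda2(\zeta-3\epsilon_1)>\epsilon_2$. $\square$

### 5.2 Proof of Theorem 2

Assume first that $E_n<1$. The hard domains are unit disks with $k=n+1$ nested shallow dents. The depth of each dent determines the position of the next. Sampling cannot detect the dents, and an exact call typically reveals only one new depth. Set

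$$J=16k,\quad N=J^k,\quad A=2^{12}NJ^2,\quad Q=64kJA,\quad\kappa=\min\{\alpha^k,1-E_n\},\quad T_0=Q^{2/\kappa}.$$

For $T\ge T_0$, let

$$\sigma=\frac1{Q\sqrt T},\qquad r_j=\sigma^{E_j},\qquad a_j=Ar_j^{1/\alpha}=A\sigma r_{j-1}.$$

Since $\sigma^\kappa\le1/Q$,

$$r_j\le r_{j-1}/Q\quad(1\le j\le k),\qquad\sigma\le r_j/Q\quad(0\le j\le n).\tag{8}$$

**The constraints.** Write points as $x=(u,w)$. For a word $\omega\in\{1,\dots,J\}^j$ with $j\le k$, let $\omega^i$ be its prefix of length $i$, and define

$$u_\omega=\sum_{i\le j}3\omega_ir_i,\qquad s_\omega=\sum_{i\le j}\omega_ia_i,\qquad S_\omega=\{(u,w):|u-u_\omega|\le r_j\}.$$

Sibling strips at level $j$ are separated by gaps of at least $r_j$. By (8), each strip lies in the interior of the middle half of its parent.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\le4$ and $|\chi''|\le24$. The transition $6t^5-15t^4+10t^3$, rescaled, gives such a function. Put

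$$\varphi_\omega(u)=\sum_{i\le j}\omega_ia_i\,\chi\Big(\frac{u-u_{\omega^{i-1}}}{r_{i-1}}\Big),\qquad g_\omega(x)=\frac{\|x\|^2-1}2+\varphi_\omega(u),\qquad\mathcal K^\omega=\{g_\omega\le0\}.$$

Then $\varphi_\omega\ge0$, and by (8),

$$\varphi_\omega,\ |\varphi_\omega'|\le4kJA\sigma=\frac1{16\sqrt T},\qquad|\varphi_\omega''|\le\frac{24kJA}Q<1.\tag{9}$$

So $g_\omega$ is convex and $\mathcal K^\omega\subseteq\mathcal B$. Since $g_\omega(0)\le-1/4$, Remark 1 gives A2 with $s_0=1/8$ and $\rho=1/16$. The nesting of the strips has two consequences.

- **(L1)** In a neighborhood of $S_\omega$, we have $g_\omega=(\|x\|^2-1)/2+s_\omega$.
- **(L2)** If $\theta$ extends $\omega$, then $g_\theta=g_\omega$ outside $S_\omega$.

The instances are indexed by the $N$ words $\theta$ of length $k$. Let $x_\theta=\big(u_\theta,(1-2s_\theta-u_\theta^2)^{1/2}\big)$. By (L1), $g_\theta(x_\theta)=0$ and $\nabla g_\theta(x_\theta)=x_\theta$. The next lemma supplies one objective for all the instances.

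**Lemma 5.** *Let $\nu=1/(64N)$. There is a $1$-strongly convex $f$, with subgradients of norm at most $5$ on $\mathcal B$, such that for all $\theta$ and $x$,*

$$f(x)-f(x_\theta)+2[g_\theta(x)]_+\ge\nu\|x-x_\theta\|^{1/\alpha}.\tag{10}$$

*Proof.* Let $\theta$ and $\theta'$ first differ at position $j$. Write $\Delta u=|u_\theta-u_{\theta'}|$, $\Delta s=|s_\theta-s_{\theta'}|$ and $\Delta x=\|x_\theta-x_{\theta'}\|$. We have $\Delta u\le3Jr_j$. Since $a_{i+1}\le a_i/Q$, we also have $\Delta s\ge a_j/2$. The choice of $A$, together with (9) and $\sqrt T\ge Q$, gives

$$(\Delta u)^2\le(\Delta u)^{1/\alpha}\le\frac{\Delta s}{128N},\qquad\Delta s\le\frac1{128N}.$$

Every $x_\theta$ has first coordinate in $[0,\frac14]$ and second coordinate above $\frac12$. Hence $\Delta x\le2\Delta u+2\Delta s$, and

$$(\Delta x)^2\le\frac{\Delta s}{8N},\qquad(\Delta x)^{1/\alpha}\le16\,\Delta s.\tag{11}$$

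The $N$ numbers $s_\theta$ are distinct. Let $F(s)=s+\frac1N\sum_t\max\{0,s-t\}$, where $t$ runs over the midpoints between consecutive ones. Put $\lambda_\theta=F'(s_\theta)\in[1,2]$. Some kink of $F$ lies between $s_\theta$ and $s_{\theta'}$ at distance at least $\Delta s/2$ from $s_{\theta'}$. Therefore

$$F(s_{\theta'})\ge F(s_\theta)+\lambda_\theta(s_{\theta'}-s_\theta)+\frac{\Delta s}{2N}.\tag{12}$$

Define $f=\max_\theta q_\theta$, where

$$q_\theta(x)=F(s_\theta)-\lambda_\theta\langle x_\theta,x-x_\theta\rangle+\tfrac12\|x-x_\theta\|^2+\nu\|x-x_\theta\|^{1/\alpha}.$$

Strong convexity and the subgradient bound hold for each $q_\theta$, and hence for $f$. Since $\|x_\theta\|^2=1-2s_\theta$,

$$-\langle x_\theta,x_{\theta'}-x_\theta\rangle=s_{\theta'}-s_\theta+\tfrac12(\Delta x)^2.$$

By (12) and (11),

$$q_\theta(x_{\theta'})\le F(s_{\theta'})-\frac{\Delta s}{2N}+\frac32(\Delta x)^2+\nu(\Delta x)^{1/\alpha}\le F(s_{\theta'}).$$

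Thus $f(x_\theta)=F(s_\theta)$ for every $\theta$. Convexity of $g_\theta$ gives $\langle x_\theta,x-x_\theta\rangle\le g_\theta(x)$. Substituting this into $f\ge q_\theta$ proves (10). $\square$

By (10), $x_\theta$ solves instance $\theta$. Applying (10) at $x^*(s)$ and using Lemma 1 gives A3 with $H=((2+\Lambda/2)/\nu)^\alpha$. For $\alpha>1/2$, the condition $E_n<1$ bounds $n$, and hence $H$, in terms of $\alpha$. For $\alpha=1/2$, Theorem 3(1) gives an absolute $H$.

**The stochastic oracle.** At $x=(u,w)$, it returns an exact subgradient of $f$, chosen independently of $\theta$, together with

$$\tilde g(x)=\frac{\|x\|^2-1}2+\xi,\qquad\widetilde\nabla g(x)=x+(\xi',0).$$

Here $\xi$ and $\xi'$ are independent signs with means $\varphi_\theta(u)$ and $\varphi_\theta'(u)$. So A1 holds with $G=5$.

**Lemma 6.** *Fix a point $y$ and a word of length $j-1$, where $j\le n$. At most one of its $J$ children $\omega$ has $\Pi_{\mathcal K^\omega}(y)\in S_\omega$.*

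*Proof.* Suppose the projection lies in $S_\omega$. By (L1), near that point $\mathcal K^\omega$ coincides with the centered disk of radius $\sqrt{1-2s_\omega}$. A local minimizer of a convex problem is global, so the point is also the projection of $y$ onto this disk.

For two siblings, the radii differ by at most $2Ja_j\le2JA\sigma<r_j$, by (8). Projections of $y$ onto concentric disks differ by at most the difference of the radii. They therefore cannot lie in two different sibling strips. $\square$

*Proof of Theorem 2.* Draw $\theta$ uniformly. We modify the experiment twice.

First replace all the signs by fair ones, keeping the exact oracle unchanged. A sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. By (9) and the chain rule, for each $\theta$ the relative entropy between the two runs is at most $2T/(256T)=1/128$. By Pinsker's inequality, the probability of any event changes by at most $1/16$.

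Next answer the $j$-th exact call using $g_{\theta^j}$ in place of $g_\theta$. Its query point $y_j$ now depends only on $\theta^{j-1}$ and on randomness independent of $\theta$. Call it a *hit* if $y_j$ or its returned projection lies in $S_{\theta^j}$. By Lemma 6 and the disjointness of sibling strips, a hit has probability at most $2/J$. The output depends only on $\theta^n$ and the independent randomness, so it lies in $S_\theta$ with probability at most $1/J$.

If call $j$ is not a hit, then by (L2) the functions $g_\theta$ and $g_{\theta^j}$ agree near $y_j$ and near the returned projection. The value, gradient and projection are then all correct for $g_\theta$. So the second modification changes nothing unless a hit occurs. In the original experiment,

$$\Pr(\hat x\in S_\theta)\le\frac{2n+1}J+\frac1{16}<\frac14 .$$

The same bound therefore holds for some fixed $\theta$. When $\hat x\notin S_\theta$, (10) shows that the error is at least

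$$\nu r_k^{1/\alpha}=\nu\sigma^{1+E_n}\ge Q^{-3}\,T^{-(1+E_n)/2}.$$

For $\alpha=1/2$ we have $\kappa=2^{-k}$, which gives the stated $T_0$.

If $E_n\ge1$, the claim is the classical $\Omega(1/T)$ bound [2]. For completeness, take $g=(\|x\|^2-1)/2$ and $f=\frac12\|x-(\mu,0)\|^2$, with $\mu$ uniform on $\{i/(128\sqrt T):1\le i\le8\}$. Let $\widetilde\nabla f(x)=x-(\xi,0)$, where $\xi$ is a sign of mean $\mu$. Exact calls reveal nothing, and A3 holds because the constraint is inactive. By the same comparison with fair signs, $\|\hat x-(\mu,0)\|<1/(256\sqrt T)$ has probability at most $1/8+1/16$. $\square$

### 5.3 Proof of Theorem 3

For part 1, Lemma 1 gives

$$\tfrac\beta2\|x^*(s)-x^*\|^2\le P_0(x^*(s))-v(0)\le v(s)-v(0)+\Lambda\|s\|_\infty\le\tfrac32\Lambda\|s\|_\infty.$$

For the other parts, note that $v$ is convex. The midpoint of $x^*(s)$ and $x^*(s')$ is feasible for the threshold $(s+s')/2$. Strong convexity of $f$ therefore gives

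$$\frac\beta8\|x^*(s)-x^*(s')\|^2\le\frac{v(s)+v(s')}2-v\Big(\frac{s+s'}2\Big).\tag{13}$$

By Alexandrov's theorem [7], a finite convex function has a second-order expansion at almost every point $s$. At such a point, the right side of (13) is $O(\|s'-s\|^2)$ as $s'\to s$. Since $\mathcal B$ is bounded, this proves part 2.

Now let $m=1$, and let $\mu$ be the measure $v''$ on $(-s_0,s_0)$. The slopes of $v$ lie in $[-\Lambda/2,0]$, so $\mu$ has mass at most $\Lambda/2$. With $a=|s'-s|$, the right side of (13) is the $\mu$-integral of a tent function of height $a/4$ supported between $s$ and $s'$. Hence

$$\|x^*(s)-x^*(s')\|^2\le\frac{2a}\beta\,\mu([s-a,s+a]).\tag{14}$$

The Hardy–Littlewood inequality [20, Theorem 7.4] states that $\sup_a\mu([s-a,s+a])/(2a)$ exceeds $L$ on a set of measure at most $3\mu(\mathbb R)/L$. Taking $L=3\Lambda/(2\upsilon)$ and using (14) proves part 3.

Finally, for a finite measure and $t>0$, the set where $\limsup_{a\to0}a^{-t}\mu([s-a,s+a])=\infty$ has zero $t$-dimensional Hausdorff measure [14, Theorem 6.9]. Taking $t=2\alpha-1$ and using (14) proves part 4. $\square$

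## 6 Conclusions

We determined the minimax exponent of strongly convex stochastic optimization with a sampled constraint, for every number of exact projections. In the worst case each projection halves the gap between the exponent and its optimal value, so about $\log_2\ln T$ are needed. At almost every threshold, one is enough.

Three questions remain open. For several separately sampled constraints, our upper bound uses exact evaluations, and we do not know how many projections can replace them. For $\alpha>1/2$, the algorithm needs $\alpha$ and a bound on $H$ as inputs. Finally, our lower bound concerns the standard oracle, in which each sample is queried once. Repeated access to individual convex sample functions might make a projection worth more.
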